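# Exact Finite-Time Distributed Optimization When Every Integrator Is Disturbed

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies continuous-time multiagent systems in which bounded disturbances act on all states, including the internal states of the controllers. States are read and communicated exactly unless stated otherwise. Algorithms that are piecewise continuous on countably many smooth strata are shown to solve resource allocation for at most countably many demands, when the demand is given by the initial state. This obstruction disappears on fractal sliding sets, and a threshold theorem follows. If the bound on the vector field exceeds the bound on the disturbances, then every synchronous iteration with continuous updates on a fixed undirected graph is executed with zero error by a suitably initialized time-invariant network. If the iteration converges linearly, its limit is reached in finite time and held forever. In particular, consensus optimization and resource allocation with smooth strongly convex costs and polyhedral constraints are solved exactly in finite time. For states read with small errors, the optimal exponent of the drift rate is found for scalar memories formed by a continuum of equilibria.**

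***Index Terms*—Analog computation, distributed convex optimization, disturbance rejection, finite-time convergence, sliding mode.**

## I. Introduction

Two basic tasks for a team of $N$ agents with states $x_i\in\mathbb R^n$, private costs $f_i$, and private constraint sets $X_i$ are consensus optimization,

$$\min_x\ \sum_{i=1}^N f_i(x)\quad\text{subject to } x\in X_1\cap\dots\cap X_N, \tag{1}$$

and resource allocation,

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to } \sum_{i=1}^N x_i=\sum_{i=1}^N x_i(0),\quad x_i\in X_i. \tag{2}$$

Problem (2) includes economic dispatch and average consensus. Many algorithms for these problems rest on a conservation law, such as a zero gradient sum [2] or a constant total resource. Disturbances accumulate in the conserved quantity and make the answer drift [3].

Feng, Hu, and Cassandras [1] addressed this difficulty with a supertwisting integral sliding mode, aiming at finite-time convergence together with complete disturbance rejection. Their sliding variable compares the disturbed state $x_i$ with $x_i(0)+\int_0^t u_i^o\,d\tau$, where $u_i^o$ is the nominal input. The conserved quantity is thus entrusted to a second integrator, which is assumed to be perfect. This leaves a basic question: *can a network compute exactly when none of its integrators is perfect?*

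Other robust designs do not answer it. The fixed-time dispatch algorithm in [4] places the uncertainty in the generator dynamics. Initialization-free algorithms such as [5] need the demands to remain available exactly at all times. A demand that is supplied only once must then be stored, and a perfect store is again an undisturbed integrator. The algorithms in [6] and [7] tolerate additive perturbations, but are guaranteed to converge only to a neighborhood of the solution.

The question is an analog version of von Neumann's problem of reliable computation with unreliable components [8]. Real numbers are usually stored on a line of equilibria [9]. Such attractors are fragile under small perturbations, and the theory in [10] bounds the memory error by a term that grows linearly in time. The known remedy is to make the stored data discrete, as in bistable integrators [11] and robust simulations of Turing machines by differential equations [12]. For a broad class of noisy discrete-time analog systems, a reduction to finite memory is unavoidable [13]. We know of no earlier system that stores or processes arbitrary real numbers without error while all of its states are disturbed.

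This paper constructs such systems. The contributions are the following.

1) No algorithm that is piecewise continuous in the sense of Definition 1 can solve (2) for more than countably many demands, however small the disturbances are (Theorem 1). This class contains all designs built from finitely many signs, powers, exponentials, and algebraic operations.

2) A closed set can consist of disturbance-proof rest points if and only if it contains no nonconstant Lipschitz curve (Theorem 2). With reading errors of size $\varepsilon$, a scalar memory with $m$ states drifts at rate $O(\varepsilon^{(m-1)(1-\theta)})$, for any chosen $\theta\in(0,1)$. No exponent above $m-1$ is possible for a continuum of equilibria (Theorem 3).

3) The main result is a threshold theorem (Theorem 4). Assume exact readings and initialization, and let the field bound exceed the disturbance bound. Then every synchronous iteration with continuous updates on a fixed undirected graph can be executed without error, using four states per variable and one clock per agent. Linearly convergent iterations terminate at their exact limit in finite time, without knowledge of their rate or of the network size.

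4) Under the same conditions, (1) and (2) are solved exactly in finite time for smooth strongly convex costs and polyhedral constraints (Theorem 5). The physical input can be continuous if the physical disturbance is Lipschitz, as assumed in [1].

Several ingredients are borrowed. Protecting a real number by mapping it onto a long folded curve goes back to Shannon [14], and tent-map codes appear in [15]. In those works the error is reduced but not removed. Alternation between two registers is due to Branicky [16], and the rule of waiting for one's neighbors is that of Awerbuch's synchronizer [17].

Organization: Sections II and III contain the preliminaries and the problem. Section IV treats exact storage, and Section V treats exact computation and optimization. Section VI gives two examples, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\operatorname{dist}$ refers to the latter. We write $(x)_+=\max\{x,0\}$ and $\mathrm{sig}^{1/2}(x)=|x|^{1/2}\operatorname{sign}(x)$. Both $\operatorname{sign}$ and $\mathrm{sig}^{1/2}$ act componentwise. The normal cone of a convex set $X$ is $N_X$, and it is empty outside $X$.

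### B. Graph Theory

An undirected graph $\mathcal G$ on $\{1,\dots,N\}$ has weights $a_{ij}=a_{ji}$, which are positive on edges and zero otherwise. The neighbor set of $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. We choose weights with $\sum_j a_{ij}<1/2$, for instance $a_{ij}=1/(2+2\max\{|\mathcal N_i|,|\mathcal N_j|\})$. The Laplacian then satisfies $0\preceq\mathcal L\prec I$.

### C. Disturbed Systems

Fix $\Delta>0$ and consider

$$\dot z=\Phi(t,z)+\omega(t),\qquad z\in\mathbb R^m,\quad \|\omega(t)\|_\infty\le\Delta, \tag{3}$$

where $\Phi$ is locally bounded and $\omega$ is measurable. Let $F(t,z)$ be the intersection, over all neighborhoods $U$ of $(t,z)$, of the closed convex hulls of $\Phi(U)$. A *solution* is a locally absolutely continuous function satisfying

$$\dot z\in F(t,z)+[-\Delta,\Delta]^m\quad\text{almost everywhere (a.e.).} \tag{4}$$

These are Krasovskii solutions, and they include all Carathéodory and Filippov solutions of (3). They exist locally, and globally when $\Phi$ has at most linear growth [18]. Every positive result below holds for *all* solutions.

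Let $K>\Delta$ and $\sigma=K-\Delta$. Three elementary facts are used repeatedly.

- **(F1)** If $|\Phi_j|\le K$, then $|\dot z_j|<2K$ a.e. At almost every time at which $\Phi_j=\pm K$ on a neighborhood of the current point, $\pm\dot z_j\ge\sigma$.
- **(F2)** An absolutely continuous function has zero derivative a.e. on the preimage of a countable set.
- **(F3)** If $\dot h\le0$ a.e. while $h\in(a,b)$, then $h$ cannot pass from a value at most $a$ to a value above $a$. The mirrored statement also holds.

### D. A Nowhere Differentiable Function

Fix $\theta\in(0,1)$ and set

$$\alpha=2^{-\theta},\qquad \gamma=1/\theta-1,\qquad w_k=(1-\alpha)\alpha^k,\qquad \tau(v)=\operatorname{dist}(v,\mathbb Z).$$

For $r\ge0$, define

$$W_r(v)=\sum_{k\ge0}\min\{w_k,(\alpha^k-r)_+\}\,\tau(2^kv),\qquad W=W_0. \tag{5}$$

Thus $W$ is a function of Takagi–Landsberg type [19], and $W_r$ is its truncation at amplitude $r$. The $k$th coefficient is the length of $[\alpha^{k+1},\alpha^k]\cap[r,\infty)$, and $0\le\tau\le1/2$. Hence

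$$|W_r(v)-W_{r'}(v)|\le|r-r'|/2. \tag{6}$$

For $r>0$, only the terms with $\alpha^k>r$ remain. Since $(2\alpha)^k=(\alpha^k)^{-\gamma}$, summing their slopes gives

$$|W_r(v)-W_r(v')|\le\Lambda(r)|v-v'|,\qquad \Lambda(r)=1+\frac{r^{-\gamma}}{2\alpha-1}. \tag{7}$$

Taking $r=|v-v'|^\theta$ in (6) and (7) shows that $W$ is Hölder continuous with exponent $\theta$.

**Lemma 1:** Let $v,y$ be continuous real functions on an interval. Suppose that, for some $k\ge0$ and $V>0$ and all $t,t'$,

$$|y(t)-W(v(t))|\le w_k/16,\qquad |y(t)-y(t')|\le w_k/8+V|t-t'|.$$

Then

$$|v(t)-v(t')|\le 2^{1-k}+\frac{4V}{2^kw_k}|t-t'|.$$

In particular, if $y=W(v)$ and $y$ is Lipschitz, then $v$ is constant.

*Proof:* Consider an interval $[j2^{-k},(j+1)2^{-k}]$ with $j\in\mathbb Z$. The terms of $W$ with index below $k$ are affine on it. Those with index above $k$ vanish at its ends and midpoint. Therefore $W$ at the midpoint exceeds the average of its two end values by $w_k/2$.

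While $v$ crosses such an interval, $y$ must take two values that differ by at least $w_k/2-w_k/8$. The crossing therefore lasts at least $w_k/(4V)$. Between $t$ and $t'$ there are at least $2^k|v(t)-v(t')|-2$ crossings on nonoverlapping time intervals, which gives the bound. The last claim follows because $2^kw_k\to\infty$. ■

### E. Two Known Results

**Lemma 2** (Robinson [20]): Let $\mathcal P$ be a set-valued map between Euclidean spaces whose graph is a finite union of polyhedra, and let $\mathcal P^{-1}(0)\ne\emptyset$. There are $C,\delta>0$ such that $\operatorname{dist}(u,\mathcal P^{-1}(0))\le C\|e\|$ whenever $e\in\mathcal P(u)$ and $\|e\|\le\delta$.

**Lemma 3** (supertwisting algorithm [21], [22]): Let $k_2>\Delta'>0$, and let $k_1$ be sufficiently large in terms of $k_2$ and $\Delta'$. Then every solution of

$$\dot e=-k_1\mathrm{sig}^{1/2}(e)+\chi,\qquad \dot\chi\in-k_2\operatorname{sign}(e)+[-\Delta',\Delta'],$$

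with $\operatorname{sign}(0)$ read as $[-1,1]$, reaches the origin in finite time and stays there.

## III. Problem Formulation

Agent $i$ has a physical state $x_i\in\mathbb R^n$ and a finite-dimensional controller state $z_i$, with

$$\dot x_i=u_i+\omega_i,\qquad \dot z_i=u_i^c+\omega_i^c. \tag{8}$$

The inputs $u_i$ and $u_i^c$ are functions of the current states of the agents in $\bar{\mathcal N}_i$. These functions may depend on $f_i$ and $X_i$, but not on the initial data. The data enter only through $x_i(0)$ and $z_i(0)$. Except in Section IV-C and Remark 4, states are read exactly. Static functions are evaluated exactly throughout.

**Assumption 1:** The graph $\mathcal G$ is fixed, undirected, and connected.

**Assumption 2:** Every component of $\omega_i$ and $\omega_i^c$ is measurable and bounded by $\Delta$.

**Assumption 3:** Each $f_i:\mathbb R^n\to\mathbb R$ is strongly convex and has a locally Lipschitz gradient. Each $X_i$ is a polyhedron, and the problem under consideration is feasible.

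**Problem 1.** *Exact Execution:* Given continuous maps $\Psi_i$, design controllers whose states reproduce the iteration

$$\xi_i^k=\Psi_i\big((\xi_j^{k-1})_{j\in\bar{\mathcal N}_i}\big),\qquad \xi_i^k\in\mathbb R^D,\quad k\ge1, \tag{9}$$

without error, for all initial values $\xi^0$ and all disturbances.

**Problem 2.** *Exact Finite-Time Optimization:* Let $x^*=(x_1^*,\dots,x_N^*)$ solve (2), or consist of $N$ copies of the solution of (1). Design (8) so that every solution satisfies $x_i(t)=x_i^*$ for all $i$ after a finite time.

*Remark 1:* The model of [1] has $\omega_i^c=0$. If a component of the vector field is bounded by a constant smaller than $\Delta$, a constant disturbance drives that state to infinity. The threshold in the condition $K>\Delta$ therefore cannot be lowered.

## IV. Exact Storage of Real Numbers

### A. Limits of Piecewise Continuous Algorithms

**Definition 1:** System (3) is *piecewise continuous* if $\mathbb R\times\mathbb R^m$ is a countable union of embedded $C^1$ submanifolds, called strata, such that the restriction of $F$ to each is continuous in the Hausdorff metric.

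This class contains every locally bounded $\Phi$ that is definable in an o-minimal structure [23]. In particular, it contains those built from finitely many algebraic operations, real powers, exponentials, signs, and case distinctions.

To see this, note that $F$ is then definable and upper semicontinuous, with compact values. By Fort's theorem [24], its restriction to any cell is continuous on a dense subset. The set of discontinuity points is definable and has empty interior in the cell, so it has lower dimension. Decomposition into $C^1$ cells and induction on the dimension give finitely many strata.

**Theorem 1:** Let (3) be piecewise continuous, let $\Delta>0$, and let $\pi:\mathbb R^m\to\mathbb R^n$ be any map. Call $c$ *retainable* if there is an initial state at time zero from which every maximal solution is global and satisfies $\pi(z(t))\to c$. Then at most countably many values are retainable.

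In particular, taking $\pi=\sum_ix_i$, such an algorithm solves (2) under Assumption 2 for at most countably many demands $\sum_i x_i(0)$, even asymptotically.

*Proof:* For each retainable $c$, fix a corresponding initial state. Let $\mathcal R_c$ be the set of pairs $(t,z)$ reachable from it. The proof has two steps.

*Step 1: The sets $\mathcal R_c$ are disjoint.* If two solutions meet at the same time, both can be continued in the same way. Their limits must then agree.

*Step 2: Each $\mathcal R_c$ contains a nonempty relatively open subset of a stratum.* Take a solution of $\dot z\in F(t,z)$ from the chosen state. The inclusion holds at uncountably many times, so some stratum $S$ contains $(t,z(t))$ for uncountably many of them. One such time $t_0>0$ is an accumulation point of the others. Hence $v=\dot z(t_0)$ lies in $F(t_0,z(t_0))$, and $(1,v)$ is tangent to $S$.

It follows that time can serve as a local coordinate on $S$. After a linear change of the remaining coordinates, $S$ has a local $C^1$ parametrization $(t,u)\mapsto(t,\psi(t,u))$ with $\psi(t_0,0)=z(t_0)$ and $\partial_t\psi(t_0,0)=v$. Consider the curves

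$$z_u(t)=\psi\big(t,(t-t_0)u\big),\qquad \|u\|<\delta,\quad t_0\le t<t_0+\delta.$$

For small $\delta$, we have $\|\dot z_u-v\|_\infty\le\Delta/2$. By continuity of $F$ on $S$, we also have $\operatorname{dist}(v,F(t,z_u(t)))\le\Delta/2$. Thus every $z_u$ solves (4). The points $(t,z_u(t))$ with $t>t_0$ fill an open subset of $S$.

A stratum contains at most countably many disjoint nonempty open subsets. Since there are countably many strata, the theorem follows. ■

*Remark 2:* Lipschitz disturbances already defeat the usual finite-time designs. Suppose that $\Phi$ is definable and time-invariant, and that undisturbed solutions come to rest in finite time for infinitely many demands. The set $\{z:0\in F(z)\}$ is a finite union of $C^2$ cells, so two of these rest points are joined by a $C^2$ path of equilibria. Traverse it slowly, with zero velocity at both ends. This motion is a solution for $\omega=\dot z$, whose size and Lipschitz constant can be arbitrarily small.

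### B. Fractal Sliding Sets

Theorem 1 exploits the fact that a disturbance can push the state along a smooth set. A set that contains no Lipschitz curve offers no such motion.

Let $\Gamma\subset\mathbb R^m$ be nonempty and closed. For $z\notin\Gamma$, let $R(z)$ be the integer power of two with $R(z)<\operatorname{dist}(z,\Gamma)\le2R(z)$. Define $\Phi=0$ on $\Gamma$, and otherwise

$$\Phi_j(z)=-K\operatorname{sign}\sin\frac{2\pi z_j}{h(z)},\qquad h(z)=\frac{R(z)}8. \tag{10}$$

This field rounds each coordinate to a grid whose spacing is comparable to the distance from $\Gamma$.

For later use, call $z$ an *$\varepsilon$-solution* of a time-invariant system if, at almost every time, $\dot z\in F(\hat z)+[-\Delta,\Delta]^m$ for some $\hat z$ with $\|\hat z-z\|_\infty\le\varepsilon$.

**Lemma 4:** For every $\varepsilon\ge0$, each $\varepsilon$-solution of (10) starting on $\Gamma$ satisfies $\operatorname{dist}(z(t),\Gamma)\le256\varepsilon$ for all $t\ge0$.

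*Proof:* Let $R\ge64\varepsilon$ be a power of two, and put $h=R/8$. Suppose that the distance reaches $7R/4$. Then on some time interval it passes from $5R/4$ to $7R/4$ while staying between these values. On that interval, $h(\cdot)=h$ near every admissible $\hat z$.

Since $\varepsilon\le h/8$, we have a.e. on this interval

$$\dot z_j\le-\sigma\ \text{ if } z_j\bmod h\in(h/8,3h/8),\qquad \dot z_j\ge\sigma\ \text{ if } z_j\bmod h\in(5h/8,7h/8).$$

By (F3), every coordinate changes by less than $2h=R/4$. This contradicts a change of $R/2$ in the distance. To conclude, take the least admissible $R$ if $\varepsilon>0$, and let $R\to0$ if $\varepsilon=0$. ■

**Theorem 2:** For a nonempty closed set $\Gamma\subset\mathbb R^m$, the following are equivalent.

1) For some locally bounded time-invariant $\Phi$, every solution of (4) starting on $\Gamma$ is constant.
2) The set $\Gamma$ contains no nonconstant Lipschitz curve.

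When these hold, the field (10) has property 1) for every $K>\Delta$.

*Proof:* Assume 2). By Lemma 4, solutions of (10) starting on $\Gamma$ remain there. They are Lipschitz, hence constant.

Assume 1). The inclusion $\dot z\in F(z)$ has a solution from each point of $\Gamma$, so $0\in F(z)$ on $\Gamma$. Any Lipschitz curve in $\Gamma$, slowed to speed at most $\Delta$, therefore solves (4). It must be constant. ■

By Lemma 1, Theorem 2 applies to the graph of $W$. Two disturbed integrators initialized at $(v,W(v))$ can thus hold any real number $v$ forever.

### C. Storage With Reading Errors

The notion of an $\varepsilon$-solution covers measurement noise of size $\varepsilon$. For a field bounded by $K$, it also covers sample-and-hold implementation with period $\varepsilon/(2K)$. For $m\ge2$, let

$$\Gamma_m=\{z\in\mathbb R^m: z_{j+1}=W(z_j),\ 1\le j<m\}.$$

The stored number is $z_1$.

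**Theorem 3:**

1) There are $C,\varepsilon_0>0$, depending only on $m$ and $\theta$, with the following property. For $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-solution of (10) with $\Gamma=\Gamma_m$ that starts on $\Gamma_m$ satisfies

$$|z_1(t)-z_1(0)|\le C\big(\varepsilon+K\varepsilon^{(m-1)(1-\theta)}\,t\big),\qquad t\ge0. \tag{11}$$

2) Consider any time-invariant system, and let $\Gamma\subset[-R,R]^m$ be a connected set on which $0\in F(z)$. For $0<\varepsilon\le R$, any two points of $\Gamma$ are joined by an $\varepsilon$-solution of duration at most $(3R)^m\varepsilon^{1-m}/\Delta$.

Thus $m-1$ is the supremum of the drift exponents attainable by such memories. The field in 1) does not depend on $\varepsilon$.

*Proof:* 1) Lemma 4 and the Hölder continuity of $W$ give $|z_{j+1}-W(z_j)|\le C_1\varepsilon^\theta$ for all $j<m$. Let $k$ be the largest integer with $w_k\ge16C_1\varepsilon^\theta$. Then $2^{-k}\le C_2\varepsilon$. For small $\varepsilon$, we have $k\ge0$ and $2^{1-k}\le w_k/8$.

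Apply Lemma 1 to $(z_{m-1},z_m)$ with $V=2K$. Its conclusion supplies the hypothesis for $(z_{m-2},z_{m-1})$, and so on. Each of the $m-1$ applications multiplies $V$ by $4/(2^kw_k)\le C_3\varepsilon^{1-\theta}$. This proves (11).

2) Cover $[-R,R]^m$ by at most $(3R/\varepsilon)^m$ closed cubes of side $\varepsilon$. Since $\Gamma$ is connected, the two points are joined by a chain of distinct cubes that meet $\Gamma$, in which consecutive cubes intersect. Choose a polygonal path with one segment in each cube. Its length in the maximum norm is at most $(3R)^m\varepsilon^{1-m}$, and it stays within $\varepsilon$ of $\Gamma$. Traversed at speed $\Delta$, it is an $\varepsilon$-solution with $\hat z\in\Gamma$. ■

## V. Exact Finite-Time Distributed Computation

### A. A Writable Memory Cell

Computation requires a memory that can be rewritten. A *cell* consists of a value state $v$ and a check state $y$. Its sliding variable $s=s(v,y)$ is defined implicitly by

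$$y=s+W_{|s|}(v). \tag{12}$$

By (6), the right-hand side increases in $s$, with difference quotients in $[1/2,3/2]$. So $s$ is well defined, and it vanishes exactly when $y=W(v)$. Moreover,

$$|s-s'|\le2|y-y'|+2|W_{|s|}(v)-W_{|s|}(v')|.$$

Hence $s$ is continuous, and it is locally Lipschitz where $s\ne0$.

For $s\ne0$, let $p$ be the right derivative of $W_r$ at $v$, evaluated at $r=|s|$. Set $p=0$ for $s=0$. Where $s\neq0$, we have $|p|\le\Lambda(|s|)$, and $p$ is continuous at every point at which $v$ is not a dyadic rational.

The cell has an *aperture* $\rho\ge0$ and a *command* $g$. Both are continuous functions of the state of the network. Its dynamics are

$$\dot y=-K\operatorname{sign}(s)+\omega_y, \tag{13a}$$

$$\dot v=\omega_v+\begin{cases}K\operatorname{sign}(g),&|s|<\rho,\\ K\operatorname{sign}(sp),&|s|\ge\rho.\end{cases} \tag{13b}$$

**Lemma 5:** Consider a solution along which $\rho$ is Lipschitz in time with constant $\sigma/3$. From time $3(|s(0)|-\rho(0))_+/\sigma$ onward, the following hold.

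1) We have $|s|\le\rho$.
2) The states $v$ and $y$ are constant on every interval on which $\rho=0$.
3) At almost every time with $\rho>0$ and $g\ne0$,
$$\operatorname{sign}(g)\,\dot v\ge\frac{\sigma}{2\Lambda(\rho)}.$$

*Proof:* By (F2), $\dot v=0$ a.e. while $v$ is dyadic. Taking difference quotients in (12) and using (6) therefore gives $|\dot y-p\dot v-\dot s|\le|\dot s|/2$ a.e. on $\{s\ne0\}$. On this set, (F1) gives $\operatorname{sign}(s)\dot y\le-\sigma$. Hence, for some $\beta(t)\in[1/2,3/2]$,

$$\beta\,\frac{d|s|}{dt}\le-\sigma-\operatorname{sign}(s)\,p\,\dot v\qquad\text{a.e. on }\{s\ne0\}. \tag{14}$$

1) Suppose that $|s|>\rho$. If $v$ is dyadic or $p=0$, then $p\dot v=0$ a.e. Otherwise, the field in (13b) equals $K\operatorname{sign}(sp)$ and is locally constant, so $\operatorname{sign}(s)p\dot v\ge0$. In both cases, (14) yields $d|s|/dt\le-2\sigma/3$. Thus $|s|-\rho$ decreases at rate at least $\sigma/3$ whenever it is positive.

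2) If $\rho=0$ on an interval, then $y=W(v)$ there by 1). Lemma 1 applies.

3) Where $|s|<\rho$, the claim follows from (F1). Where $|s|=\rho>0$, (F2) gives $d|s|/dt=\dot\rho\ge-\sigma/3$ a.e. By (14),

$$\operatorname{sign}(s)\,p\,\dot v\le-\sigma/2.$$

At almost every such time, therefore, $v$ is not dyadic, $p\ne0$, $|\dot v|\ge\sigma/(2\Lambda(\rho))$, and $\operatorname{sign}(\dot v)=-\operatorname{sign}(sp)$.

If $\operatorname{sign}(g)$ were equal to $\operatorname{sign}(sp)$, the two branches of (13b) would agree near the current state. Then (F1) would give $\operatorname{sign}(\dot v)=\operatorname{sign}(sp)$, a contradiction. Hence $\operatorname{sign}(\dot v)=\operatorname{sign}(g)$. ■

A closed cell is thus frozen. In an open cell with a nonzero command, the disturbance affects the speed of $v$ but not its direction.

### B. Solution of Problem 1

Agent $i$ has two registers $v_{i,0},v_{i,1}\in\mathbb R^D$, and each of their coordinates is the value state of a cell. It also has a scalar clock $\phi_i$, for a total of $4D+1$ states. Round $k$ writes register $\bar k=k\bmod2$ and reads the other registers of the agents in $\bar{\mathcal N}_i$.

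Divide the clock axis by the marks

$$c_0=0,\qquad c_{k,j}=c_{k-1}+j/k^2\quad(1\le j\le5),\qquad c_k=c_{k,5}.$$

They accumulate at $c_\infty=5\pi^2/6$. Define the constants

$$\kappa=\frac{\sigma}{6K},\qquad V_k=\frac{\sigma}{2\Lambda(\kappa/k^2)},\qquad \eta_k=\frac{V_k}{2Kk^2}.$$

For $\iota\in\{0,1\}$, let $O_\iota$ be the union of the intervals $(c_{k,2},c_k)$ with $\bar k=\iota$. The cells of register $\iota$ obey (13), coordinate by coordinate, with

$$\rho_{i,\iota}=\kappa\operatorname{dist}(\phi_i,\mathbb R\setminus O_\iota), \tag{15a}$$

$$g_{i,\iota}=\Psi_i\big((v_{j,1-\iota})_{j\in\bar{\mathcal N}_i}\big)-v_{i,\iota}. \tag{15b}$$

The clock is *blocked* if one of the following holds:

- **(B1)** for some $k$, $\phi_i\in(c_{k,1},c_{k,2})$ and $\phi_j<c_{k-1}$ for a neighbor $j$;
- **(B2)** for some $k$, $\phi_i\in(c_{k,3},c_{k,4})$ and $\|g_{i,\bar k}\|_\infty>\eta_k$;
- **(B3)** $\phi_i>c_\infty$.

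Its dynamics are

$$\dot\phi_i=\omega_{\phi_i}+\begin{cases}-K,&\text{if it is blocked},\\ K,&\text{otherwise}.\end{cases} \tag{15c}$$

Initially, $\phi_i=0$, $v_{i,0}=v_{i,1}=\xi_i^0$, and $y=W(v)$ in every cell. The resulting network is time-invariant, and every component of its vector field is bounded by $K$.

*Remark 3:* Rule (B1) makes an agent wait for its neighbors. Rule (B2) makes it wait until the current write is nearly complete. The rest of the write then finishes before even the fastest disturbed clock can close the register.

**Theorem 4:** Suppose that Assumptions 1 and 2 hold, $K>\Delta$, and the maps $\Psi_i$ are continuous. There is a constant $C$, depending only on $K$, $\Delta$, and $\theta$, such that every solution of (13) and (15), initialized as above, has the following properties.

1) Each clock $\phi_i$ first reaches $c_k$ at a finite time $e_{i,k}$, and

$$v_{i,\bar k}(e_{i,k})=\xi_i^k,\qquad e_{i,k}\le T_k:=C\Big(1+\sum_{l=1}^k l^{2\gamma}\|\xi^l-\xi^{l-1}\|_\infty\Big). \tag{16}$$

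2) If $T_\infty<\infty$, then

$$v_{i,0}(t)=v_{i,1}(t)=\lim_{k\to\infty}\xi_i^k\qquad\text{for all } i \text{ and all } t\ge T_\infty.$$

In particular, 2) applies to every linearly convergent iteration.

*Proof:* By (F1) and (15a), all apertures are Lipschitz in time with constant $2K\kappa=\sigma/3$. Lemma 5 therefore applies from time zero. Put $e_{i,0}=0$, allow $e_{i,k}=\infty$ for the moment, and define

$$b_{i,k}=\max_{j\in\bar{\mathcal N}_i}e_{j,k-1},\qquad \xi^{-1}=\xi^0.$$

The proof has four steps.

*Step 1: Registers are frozen outside their rounds.* A clock is never blocked on $(-\infty,c_{1,1})$, $(c_{k,2},c_{k,3})$, or $(c_{k,4},c_{k+1,1})$. By (F1) and (F3), $\phi_i>c_k$ for all $t>e_{i,k}$. Also, a clock that has reached $c_{k,3}$ never falls below it.

Before time $b_{i,k}$, some clock in $\bar{\mathcal N}_i$ is below $c_{k-1}$. Rule (B1) and (F3) then give $\phi_i\le c_{k,1}$ up to that time. Thus $\phi_i\in(c_{k,2},c_k)$ is possible only for $t\in(b_{i,k},e_{i,k})$. By Lemma 5,

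$$v_{i,\bar k}\ \text{ is constant on }[e_{i,k},b_{i,k+2}],\qquad k\ge0. \tag{17}$$

*Step 2: The target of round $k$ is exact.* We argue by induction. Assume that, for all $j$ and all $l<k$, the time $e_{j,l}$ is finite and $v_{j,\bar l}(e_{j,l})=\xi_j^l$. This holds for $k=1$. Fix $i$, and note that $b_{i,k}<\infty$.

Since the graph is undirected, $[b_{i,k},e_{i,k}]\subset[e_{j,k-1},b_{j,k+1}]$ for each $j\in\bar{\mathcal N}_i$. By (17), all registers read by agent $i$ hold their values $\xi_j^{k-1}$ throughout this interval. There,

$$g:=g_{i,\bar k}=\xi_i^k-v_{i,\bar k},\qquad g(b_{i,k})=\xi_i^k-\xi_i^{k-2}.$$

After $b_{i,k}$, all neighboring clocks are strictly above $c_{k-1}$. Hence $\phi_i$ rises at rate at least $\sigma$ until it reaches $c_{k,3}$, at a time $t_1\le b_{i,k}+3/(\sigma k^2)$.

The register is closed until $\phi_i$ passes $c_{k,2}$, and it is open from then until $e_{i,k}$. By Lemma 5 and (F2), the absolute value of each component of $g$ is nonincreasing during the round. While $\phi_i\in[c_{k,3},c_{k,4}]$, the aperture is at least $\kappa/k^2$. Each nonzero component then shrinks at rate at least $V_k$.

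*Step 3: The write is completed.* Suppose that $\phi_i$ first reaches $c_{k,4}$ at a time $t_2$ with $g(t_2)\ne0$. Let $t_3<t_2$ be the last earlier time at which $\phi_i=c_{k,3}$. By (F1), $t_2-t_3\ge1/(2Kk^2)$, so

$$\|g(t_3)\|_\infty>V_k/(2Kk^2)=\eta_k.$$

For a short time after $t_3$, the open condition (B2) therefore holds, and $\dot\phi_i\le-\sigma$. This contradicts the choice of $t_3$.

Consequently, after $t_1$ the clock remains in $[c_{k,3},c_{k,4}]$ for as long as $g\ne0$. So $g$ vanishes by time $t_1+\|\xi_i^k-\xi_i^{k-2}\|_\infty/V_k$, and it stays zero for the rest of the round. The clock then rises at rate at least $\sigma$ until it reaches $c_k$. Thus $v_{i,\bar k}(e_{i,k})=\xi_i^k$, and

$$e_{i,k}\le b_{i,k}+\frac5{\sigma k^2}+\frac{\|\xi^k-\xi^{k-2}\|_\infty}{V_k}.$$

This closes the induction. By (7), $1/V_k\le C'k^{2\gamma}$. Taking the maximum over $i$ and summing over the rounds proves (16).

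*Step 4: The limit is held.* Let $T_\infty<\infty$. Then $\xi^k$ converges, and $e_{i,k}$ increases to a time $e_{i,\infty}\le T_\infty$. By continuity, both registers of agent $i$ equal $\lim_k\xi_i^k$ at that time. By Step 1, $\phi_i\ge c_\infty$ afterward. Both apertures are then zero, and Lemma 5 freezes both registers forever. ■

*Remark 4:* The exponent $2\gamma$ is arbitrarily small when $\theta$ is close to one. A state of bounded speed can visit all iterates in order in finite time only if $\sum_k\|\xi^k-\xi^{k-1}\|_\infty<\infty$, so the condition in 2) is close to this natural limit.

The result is also stable under small reading errors on bounded time intervals. As $\varepsilon\to0$, any sequence of $\varepsilon$-solutions from the given initial state has a subsequence converging uniformly on bounded intervals to a solution [18]. Hence the worst-case error at any fixed time $t\ge T_\infty$ tends to zero.

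### C. Application to Optimization and Resource Allocation

It remains to choose a linearly convergent iteration. We use the primal–dual method of Chambolle and Pock [25], in the proximal point form of [26]. Its error-bound analysis follows standard lines, as in [27], and is included for completeness.

Let $\xi_i=(d_i,\lambda_i,r_i)\in\mathbb R^{3n}$, and define

$$d_i^k=d_i^{k-1}-\sum_ja_{ij}(\lambda_i^{k-1}-\lambda_j^{k-1}), \tag{18a}$$

$$h_i^k=\lambda_i^{k-1}+2d_i^k-d_i^{k-1}, \tag{18b}$$

$$r_i^k=\arg\min_{x\in X_i}\big\{f_i(x)+\tfrac12\|x-h_i^k\|^2\big\}, \tag{18c}$$

$$\lambda_i^k=r_i^k\ \text{ for (1)},\qquad \lambda_i^k=h_i^k-r_i^k\ \text{ for (2)}. \tag{18d}$$

Take $\lambda_i^0=r_i^0=0$. Take $d_i^0=0$ for (1), and $d_i^0=x_i(0)$ for (2). The proximal map is continuous, so (18) has the form (9).

Execute (18) by Theorem 4, and let $\hat r_i$ be the $r$-block of $v_{i,0}$. The physical input is either the relay

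$$u_i=-K\operatorname{sign}(x_i-\hat r_i), \tag{19}$$

or the continuous law

$$u_i=-k_1\mathrm{sig}^{1/2}(x_i-\hat r_i)+\varphi_i,\qquad \dot\varphi_i=-k_2\operatorname{sign}(x_i-\hat r_i)+\omega_{\varphi_i}. \tag{20}$$

The integrator in (20) is disturbed like all the others.

**Theorem 5:** Under Assumptions 1–3 and for any $K>\Delta$, the algorithm given by (13), (15), (18), and (19) solves Problem 2 for both (1) and (2).

If the components of each $\omega_i$ are also Lipschitz with constant $\Delta_1$, the same holds with (20) in place of (19). The gains are then chosen by Lemma 3 with $\Delta'=\Delta+\Delta_1$.

*Proof:* The proof has three steps. Variables without an agent index are stacked. Let $f(x)=\sum_if_i(x_i)$, let $X=\prod_iX_i$, and let $\mu>0$ be a strong convexity constant of $f$.

*Step 1: Iteration (18) is a proximal point method.* Put $H=\nabla f+N_X$. Let $G=H$ for (1) and $G=H^{-1}$ for (2). By (18c), $h^k-r^k\in H(r^k)$. In both cases, it follows that $q^k:=h^k-\lambda^k\in G(\lambda^k)$.

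Let $S=\mathcal L^{1/2}\otimes I_n$, $\nu^0=0$, and $\nu^k=\nu^{k-1}+S\lambda^{k-1}$. Then $d^k=d^0-S\nu^k$. For $\zeta=(\lambda,\nu)$, define

$$\mathcal A(\zeta)=\big(G(\lambda)+S\nu-d^0,\ -S\lambda\big),\qquad M=\begin{bmatrix}I&S\\S&I\end{bmatrix}.$$

The matrix $M$ is positive definite because $\|S\|<1$. Substitution of (18) gives

$$M(\zeta^{k-1}-\zeta^k)=(q^k+S\nu^k-d^0,\ -S\lambda^k)\in\mathcal A(\zeta^k). \tag{21}$$

By connectivity, the kernel of $S$ consists of the consensus vectors, and its range consists of the vectors whose blocks sum to zero. Thus $0\in\mathcal A(\zeta)$ is the optimality system of the problem. Its solution set $Z$ is closed. It is nonempty because the problem has a minimizer and polyhedral constraints.

For $\zeta^*\in Z$, put $q^*=d^0-S\nu^*$. Then $\lambda^*=x^*$ for (1), and $q^*=x^*$ for (2). By (21) and the strong monotonicity of $H$,

$$\langle M(\zeta^{k-1}-\zeta^k),\zeta^k-\zeta^*\rangle=\langle q^k-q^*,\lambda^k-\lambda^*\rangle\ge\mu\|r^k-x^*\|^2.$$

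Let $\delta_k$ be the distance from $\zeta^k$ to $Z$ in the norm $\|\zeta\|_M=(\zeta^TM\zeta)^{1/2}$. Choosing $\zeta^*$ nearest to $\zeta^{k-1}$ yields

$$\delta_k^2+\|\zeta^k-\zeta^{k-1}\|_M^2+2\mu\|r^k-x^*\|^2\le\delta_{k-1}^2. \tag{22}$$

In particular, $r^k\to x^*$ and $\zeta^k-\zeta^{k-1}\to0$.

*Step 2: The convergence is linear.* Regard $\lambda$ and $q=h-\lambda$ as linear functions of $(r,h)$ through (18d). Define

$$\mathcal P(r,h,\nu)=\big(r-x^*,\ \ \nabla f(x^*)+N_X(r)+r-h,\ \ q+S\nu-d^0,\ \ -S\lambda\big).$$

Its graph is a finite union of polyhedra. It has a zero, and every zero satisfies $(\lambda,\nu)\in Z$. By (18c) and (21), the set $\mathcal P(r^k,h^k,\nu^k)$ contains

$$\big(r^k-x^*,\ \ \nabla f(x^*)-\nabla f(r^k),\ \ M(\zeta^{k-1}-\zeta^k)\big),$$

which tends to zero. Lemma 2, the local Lipschitz continuity of $\nabla f$, and (22) now give, for all large $k$,

$$\delta_k^2\le C_1\big(\|r^k-x^*\|^2+\|\zeta^k-\zeta^{k-1}\|_M^2\big)\le C_2(\delta_{k-1}^2-\delta_k^2).$$

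Hence $\delta_k$ decays geometrically. By (22), so do $\|r^k-x^*\|$ and $\|\xi^k-\xi^{k-1}\|_\infty$.

*Step 3: The physical states settle.* By Theorem 4, $\hat r_i=x_i^*$ for all $t\ge T_\infty$. Under (19), the absolute value of each nonzero component of $x_i-x_i^*$ then decreases at rate at least $\sigma$.

Under (20), the vector field has at most linear growth, so no solution escapes before $T_\infty$. Afterward, each component of the pair $e=x_i-x_i^*$, $\chi=\varphi_i+\omega_i$ obeys the inclusion in Lemma 3. In both cases, $x_i=x_i^*$ after a finite time. ■

*Remark 5:* The constraints are met exactly from the settling time onward, without the penalty approximation used for resource allocation in [1]. Feasibility during the transient is not claimed. With (20), the physical input is continuous, while the internal dynamics remain discontinuous.

## VI. Examples

Both examples are worked out analytically.

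**Case 1. Integral Sliding Mode With a Biased Integrator:** Consider the dispatch algorithm in [1, eq. (22)], with gains satisfying Lemma 3. Write its sliding variable as $s_i=x_i-z_i$, where $z_i(0)=x_i(0)$. Give the internal integrator a constant bias, so that $\dot z_i=u_i^o+b_i$.

The supertwisting controller still brings $s_i$ to zero. Since $\sum_iu_i^o=0$, the total generation after that time is

$$\sum_ix_i(t)=\sum_ix_i(0)+t\sum_ib_i.$$

An arbitrarily small bias can therefore produce an unbounded imbalance. By Theorem 1, no piecewise continuous redesign restores exactness for all demands under Assumption 2. The algorithm of Theorem 5 does so, with the generator limits included.

**Case 2. Exact Average Consensus:** Take $\xi^k=(I-\mathcal L)\xi^{k-1}$ with scalar data $\xi^0$ of mean $\bar\xi$. Let $\lambda_2$ be the smallest positive eigenvalue of $\mathcal L$. For $\lambda\in[\lambda_2,1]$,

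$$\lambda(1-\lambda)^{k-1}\le(2/k)\,e^{-\lambda_2(k-1)/2}.$$

Inserting this bound in (16) shows that all registers equal $\bar\xi$ from time

$$C\big(1+\lambda_2^{-2\gamma}\,\|\xi^0-\bar\xi\,1_N\|\big)$$

onward, where $1_N$ is the vector of ones and $C$ depends only on $K$, $\Delta$, and $\theta$. Each agent uses five integrators, all of them disturbed, and knows neither $N$ nor $\lambda_2$.

## VII. Conclusion

Complete disturbance rejection in distributed optimization does not require a perfect integrator. Without one, piecewise continuous algorithms retain only countably many values, whereas fractal sliding sets retain a continuum. With exact readings and initialization on a fixed undirected graph, these sets allow every synchronous iteration with continuous updates to be executed without error, provided that the field bound exceeds the disturbance bound. Linearly convergent iterations then finish in finite time. Quantitative bounds for the full network under reading errors, as well as noisy or delayed links, are not treated here.
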